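# On the maximum weighted irredundant set problem in unit disk graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *maximum weighted irredundant set* (MWIS) and *weighted upper dominating set* (WUDS) problems on unit disk graphs given with a representation. We prove that both, as well as the minimum weighted dominating set problem, can be solved exactly in time $n^{O(L^8)}$ when the points have diameter at most $L$. This holds although, already for $L=2$, an optimal solution may contain half of the vertices. The same algorithm solves the weighted unit disk cover problem in a square of fixed size, for which an approximation scheme was known. Without a bound on the diameter, we show that the MWIS and WUDS problems are strongly NP-hard on unit disk graphs and that, given a representation, they admit polynomial-time approximation schemes.

2020 *Mathematics Subject Classification.* Primary 05C69; Secondary 05C85, 68U05, 68W25.

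*Key words and phrases.* Weighted irredundant set, upper domination, unit disk graph, polynomial time, approximation scheme.

## 1. Introduction

Much of the interest in domination problems comes from the location of services, and much of their theory is a search for graph classes on which they can be solved efficiently. This work joins both aspects for the two largest parameters of the weighted domination chain.

Let $G=(V,E)$ be a simple graph with positive integer weights $w$, and let $N[D]$ be the closed neighborhood of $D\subseteq V$. The set $D$ is *dominating* if $N[D]=V$. A *private vertex* of $d\in D$ is an element of $N[d]-N[D-\{d\}]$, and $D$ is *irredundant* if each of its vertices has one. The minimal dominating sets are precisely the irredundant dominating sets. We denote by $\gamma_w(G)$ the minimum weight of a dominating set, by $\Gamma_w(G)$ the maximum weight of a minimal dominating set, and by $\mathrm{IR}_w(G)$ the maximum weight of an irredundant set. The *weighted upper dominating set* (WUDS) problem [4] asks for a set attaining $\Gamma_w(G)$. Our main subject is the following problem, introduced by Katz and Severín [10].

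**Maximum Weighted Irredundant Set (MWIS) Problem.** Given $G$ and $w$, find an irredundant set of weight $\mathrm{IR}_w(G)$.

In [10], both problems model the allocation of a service, such as mobile phone coverage, in a city. Each station yields a profit, and no station may be superfluous. That paper reduces the MWIS problem to the maximum weighted stable set problem, obtains polynomial algorithms for some classes defined by small forbidden induced subgraphs, and treats the application by a heuristic and by integer programming.

When all stations have the same range, the natural model is a *unit disk graph*: its vertices are points of the plane, and two are adjacent when their distance is at most $1$. We always assume that these points are given and have rational coordinates. We denote the length of the input by $n$.

A city measures a bounded number of service ranges, so the case in which the points have bounded diameter is of particular interest. Stable sets then have bounded size, but irredundant sets do not. For instance, the points $(0,i/m)$ and $(1,i/m)$, $1\le i\le m$, induce two cliques joined by a perfect matching, and each clique is a minimal dominating set. Nor does a small diameter help in abstract graphs, since upper domination is NP-hard on complements of bipartite graphs [1].

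The same difficulty appears for $\gamma_w$ and for the more general *weighted unit disk cover* problem, in which given points must be covered by given weighted unit disks at minimum cost. The known approximation algorithms mostly pass through the case of a square of fixed size. After a sequence of constant-factor results starting with [3], Li and Jin [11] obtained an approximation scheme for that case, and hence for the whole plane. Exact algorithms are known in special situations, such as disks with a common point [5] or unit disk graphs of points in convex position [14]. For the analogous problem with unit squares, see [6].

We prove the following for unit disk graphs given with a representation.

- If the points have diameter at most $L$, then $\mathrm{IR}_w$, $\Gamma_w$ and $\gamma_w$ can be computed exactly in time $n^{O(L^8)}$. The same holds for weighted unit disk cover (Theorem 3.3).
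- Without a bound on the diameter, the MWIS and WUDS problems are strongly NP-hard (Theorem 2.2) and have polynomial-time approximation schemes (Theorem 4.1).

To our knowledge, the exact result is new even for $\gamma_w$.

The closest earlier work is [11]. We owe to it the plan of fixing a bounded number of disks so that the remaining ones fall into chains, which are then scanned by a dynamic program in the spirit of [3]. In [11], extra disks are added to the solution for this purpose and are paid for by the approximation error. This is not possible in an exact algorithm, and in our maximization problems an extra disk may also destroy many private vertices. We show that all the fixed disks can be taken from the solution itself. The reason is that, once they are chosen, the remaining interactions propagate along nearly straight lines.

In Section 2 we give a common formulation of the problems and prove the hardness result. Section 3 contains the exact algorithm, and Section 4 the approximation schemes.

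## 2. Basic properties of the problems

It is convenient to separate the two roles of a vertex. Let $S$ and $C$ be finite sets of points, called *sites* and *clients*. A site and a client are different objects even if they have the same position. A site *covers* the clients at distance at most $1$ from it, and $N[D]$ is the set of clients covered by $D\subseteq S$. Private clients and irredundant sets are defined as before.

**Irredundant Allocation (IA) Problem.** Given $S$, $C$, integer weights $w$ of any sign on $S$, and nonnegative integer penalties $c$ on $C$, find an irredundant set $D\subseteq S$ that maximizes $w(D)-c(C-N[D])$.

Clients with the same position can be merged by adding their penalties, so we assume that there are none. The sites of an irredundant set have distinct positions.

**Lemma 2.1.** *Let $R\subseteq N[S]$. Finding an irredundant set of maximum weight among those that cover $R$ is a case of the IA problem with the same points. So are weighted unit disk cover and the computation of $\mathrm{IR}_w$, $\Gamma_w$ and $\gamma_w$ on unit disk graphs.*

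*Proof.* Give each client of $R$ the penalty $1+\sum_{d\in S}|w(d)|$, and give the others penalty $0$. A minimal cover of $R$ is irredundant, and it has a larger objective value than any set that does not cover $R$. This proves the first statement.

For $S=C=V$, the choices $R=\emptyset$ and $R=V$ give $\mathrm{IR}_w$ and $\Gamma_w$. With positive weights a cheapest cover is minimal, so the minimization problems are obtained by taking $R=C$ and changing the sign of $w$. □

**Theorem 2.2.** *The MWIS and WUDS problems are strongly NP-hard on unit disk graphs, even if a representation is given.*

*Proof.* Computing the domination number $\gamma$ is NP-hard on planar graphs of maximum degree $3$ [8], and subdividing an edge three times increases $\gamma$ by exactly one [2]. Given such a graph $H_0$, compute a planar drawing of polynomial size whose vertices are integer points and whose edges follow grid lines [13]. Scale it by $60$.

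Divide each edge into steps of length $1$, except for its first $60$ units, which are divided into $62$ equal steps. Every second division point, counting from an end of the edge, is declared a vertex of a subdivision $H$ of $H_0$. The other division points represent the edges of $H$. Each edge of $H_0$ is subdivided a multiple of three times, so $\gamma(H)$ determines $\gamma(H_0)$. All bends of the drawing are vertices of $H$.

At each $v\in V(H)$, choose an axis direction not used by the drawing. In that direction, place points $a_v$ and $b_v$ at distances $1/2$ and $11/10$ from $v$. All steps have length between $30/31$ and $1$, so the only pairs at distance at most $1$ are consecutive division points and the pairs $va_v$ and $a_vb_v$. Let $G$ be this unit disk graph, $m=|V(H)|$ and $M=|V(G)|+1$. Give weight $M^2$ to the points $a_v$, weight $M$ to the vertices of $H$, and weight $1$ to all other points.

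Take all the points $a_v$, the complement of a minimum dominating set of $H$, and all edge points not dominated by these. This is a minimal dominating set of $G$. Indeed, $b_v$ is private for $a_v$, each chosen vertex of $H$ has a private edge point, and each chosen edge point is private for itself. Hence
$$\mathrm{IR}_w(G)\ge\Gamma_w(G)\ge mM^2+(m-\gamma(H))M.$$

Conversely, an irredundant set $D$ of weight at least $mM^2$ contains every $a_v$. A private vertex of $v\in D\cap V(H)$ must then be an edge point whose other end is not in $D$. Thus $V(H)-D$ dominates $H$, and $w(D)<mM^2+(m-\gamma(H)+1)M$. Either parameter therefore determines $\gamma(H)$. □

The link between private edges and complements of dominating sets is also used in [1, Lemma 6].

## 3. A polynomial-time algorithm for bounded diameter

Throughout this section, $S\cup C$ has diameter at most $L$, where $L$ is a positive integer. We show that every irredundant set can be scanned while remembering only a bounded number of sites and half-planes.

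A set $X\subseteq C$ is *$k$-simple* if it is the set of clients in a union of intersections of closed half-planes, with at most $k$ half-planes in total. Half-planes cut out $O(n^2)$ subsets of $C$, so the $k$-simple sets can be listed in time $n^{O(k)}$.

A *sweep* of $D\subseteq S$ is a sequence of pairs $(X_t,A_t)$, $0\le t\le T$, with
$$\emptyset=X_0\subseteq\dots\subseteq X_T=C,\qquad A_t\subseteq D,\qquad A_0=A_T=\emptyset,$$
such that every $d\in D$ satisfies the following conditions:

- **(S1)** The indices $t$ with $d\in A_t$ form a nonempty interval.
- **(S2)** If this interval ends before $t$, then $N[d]\subseteq X_t\cup N[A_t]$.
- **(S3)** If it begins after $t$, then $N[d]\cap X_t\subseteq N[A_t]$.

The sweep has *width* at most $k$ if every $X_t$ is $k$-simple and every $A_t$ has at most $k$ sites.

**Lemma 3.1.** *Every irredundant set has a sweep of width $O(L^8)$.*

**Lemma 3.2.** *If some optimal solution of the IA problem has a sweep of width at most $k$, then an optimal solution can be found in time $n^{O(k)}$.*

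Together with Lemma 2.1, these give our main result.

**Theorem 3.3.** *The IA problem can be solved in time $n^{O(L^8)}$ when the sites and clients have diameter at most $L$. In particular, this holds for weighted unit disk cover, and for the MWIS, WUDS and minimum weighted dominating set problems on unit disk graphs given by points of diameter at most $L$.*

The Euclidean diameter of a connected unit disk graph is at most its graph diameter. Given a representation, the three graph problems are therefore polynomial whenever the components have bounded graph diameter.

We begin with the algorithm. It builds a set of pairs (site, private client), that is, a stable set of the transformed graph of [10, Theorem 3.1].

*Proof of Lemma 3.2.* A *state* is a triple $(X,A,\pi)$, where $X$ is $k$-simple, $A$ is a set of at most $k$ sites, and $\pi$ assigns to each $d\in A$ a private client of $d$ in $A$. There are $n^{O(k)}$ states. For each state, put
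$$U=X\cup N[A],\qquad Q=(X-N[A])\cup\pi(A).$$
Sites chosen later will not be allowed to take a private client in $U$ or to cover a client in $Q$.

For two states $(X,A,\pi)$ and $(X',A',\pi')$, let $I=A'-A$. Draw an arc from the first to the second if $U\subseteq U'$, $Q\subseteq Q'$, and
$$\pi'(d)\notin U\quad\text{and}\quad N[d]\cap Q=\emptyset\qquad\text{for all }d\in I.$$
The value of this arc is $w(I)-c\big(U'-(U\cup N[I])\big)$. Along a directed cycle $U$ is constant, so every $I$ is empty and the cycle has value $0$. Hence we can compute in time $n^{O(k)}$ a walk of maximum value from the state with $X=A=\emptyset$ to the state with $X=C$ and $A=\emptyset$.

Consider any walk between these states, and let $D$ be the union of its sets $I$. Give each site the client assigned to it when it is inserted. Suppose that $d$ is inserted on an earlier arc than $d'$. Just before $d'$ is inserted, $U$ contains $N[d]$ and $Q$ contains the client of $d$. So neither site covers the client of the other, and in particular $d\ne d'$. Sites inserted on the same arc have this property by the definition of a state. Thus $D$ is irredundant. Every client outside $N[D]$ is charged when it enters $U$, so the objective value of $D$ is at least the value of the walk.

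Conversely, let $D$ be optimal with a sweep of width at most $k$. Fix a private client $\pi(d)$ in $D$ for each $d\in D$, which turns the pairs $(X_t,A_t)$ into states. Consecutive states are joined by an arc:

- If $d\in A_t-A_{t+1}$, then (S2) gives $N[d]\subseteq U_{t+1}$. As $\pi(d)$ is private, it lies in $X_{t+1}-N[A_{t+1}]$.
- If $d\in A_{t+1}-A_t$, then (S3) shows that $d$ covers no client of $X_t-N[A_t]$. By privacy, $N[d]\cap Q_t=\emptyset$ and $\pi(d)\notin U_t$.

These observations also give $U_t\subseteq U_{t+1}$ and $Q_t\subseteq Q_{t+1}$.

Finally, let $z$ be charged on this arc. Then $z\notin U_t$ and $z\in X_{t+1}-N[A_{t+1}]$. A site of $D$ covering $z$ would lie in neither $A_t$ nor $A_{t+1}$, and would violate (S2) at $t$ or (S3) at $t+1$. So only uncovered clients are charged, each at most once, and the value of the walk is at least the objective value of $D$. □

The rest of the section proves Lemma 3.1. None of the constructions below is carried out by the algorithm.

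Fix an irredundant set $D$ and put $\delta=10^{-6}L^{-2}$. Let $\mathcal U$ be a set of $O(1/\delta)$ unit vectors such that every unit vector is within $\delta$ of one of them. An *incidence* is a pair $(e,z)$ with $e\in D$ and $z\in N[e]$, and its *vector* is $z-e$. Given $F\subseteq D$, the incidence is *$F$-live* if $z\notin N[F]$.

We first choose $F$ so that two live incidences with a common end are almost collinear. This rests on an elementary inequality.

**Lemma 3.4.** *Let $p,q$ be unit vectors with $|p+q|\ge 2m$ and $|p-q|\ge 2m$, where $m>0$. Let $b$ be a unit vector within $\delta$ of $(p+q)/|p+q|$. If $b\cdot h\le0$, then*
$$\min\{p\cdot h,\ q\cdot h\}\le-(m/2-\delta)|h|.$$

*Proof.* The vectors $s=(p+q)/2$ and $r=(p-q)/2$ are orthogonal, with lengths in $[m,1]$, and the minimum equals $s\cdot h-|r\cdot h|$. Let $\hat s,\hat r$ be their normalizations. By hypothesis, $\hat s\cdot h\le\delta|h|$. If $|\hat r\cdot h|\ge|h|/2$, the inequality follows. Otherwise $|\hat s\cdot h|>|h|/2$, so $\hat s\cdot h<-|h|/2$, and it follows as well. □

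**Lemma 3.5.** *There is a set $F_1\subseteq D$ of size $O(L^8)$ such that:*

*(a) every client outside $N[F_1]$ is at distance greater than $1-\delta$ from every site of $D$;*

*(b) if two $F_1$-live incidences share their site or their client, then their vectors $v,v'$ satisfy $\min\{|v-v'|,|v+v'|\}\le22\delta$.*

*Proof.* Partition the plane into square cells of diameter $\delta$. Only $O(L^2/\delta^2)$ of them contain sites or clients. For each cell meeting $D$ and each $b\in\mathcal U$, choose a site $g$ of $D$ in the cell that maximizes $b\cdot g$. Call the resulting set $F_0$. Every site of $D$ is within $\delta$ of $F_0$, so (a) holds for $F_0$ and all its supersets.

Say that two $F_0$-live incidences *form a corner of type $b\in\mathcal U$* if their unit directions $p,q$ satisfy $|p\pm q|\ge20\delta$ and $b$ is within $\delta$ of $(p+q)/|p+q|$. Suppose this is the case, and let $|h|\le\delta$ and $b\cdot h\le0$. Both vectors have length at least $1/2$, so by Lemma 3.4 one of them, say $v$, satisfies $v\cdot h\le-2\delta|h|$. Consequently,
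$$|v+h|\le|v|\le1.\tag{3.1}$$

Two incidences with a common site $e$ cannot form a corner of type $b$. Indeed, let $g$ be the site chosen for $b$ and the cell of $e$. Applying (3.1) with $h=e-g$ shows that $g$ covers one of the two clients.

Now fix a cell and $b\in\mathcal U$. Let $Z$ be the set of clients in the cell that are the common end of a corner of type $b$. If $Z\ne\emptyset$, take $z_0\in Z$ maximizing $b\cdot z_0$, and select the two sites of such a corner at $z_0$. Applying (3.1) with $h=z-z_0$ shows that these two sites cover every $z\in Z$.

Let $F_1$ consist of $F_0$ and all selected sites. It has size $O(L^2/\delta^3)=O(L^8)$. No two $F_1$-live incidences with a common end form a corner, so their directions agree up to sign to within $20\delta$. By (a), each vector is within $\delta$ of its direction, which gives (b). □

Next we treat sites and clients that lie near equally spaced parallel lines. A *frame* is a Cartesian coordinate system $(x,y)$ in which no two sites of $D$, and no two clients, have the same $x$-coordinate. Its *row* $i\in\mathbb Z$ is the strip $|y-i|\le1/20$, and the line $y=i$ is the *axis* of this row. At most $3L$ rows contain sites or clients.

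A site *belongs to the frame* if it lies in an even row. A client does if it lies in an odd row, and an incidence does if both its ends do. Such an incidence joins consecutive rows, and its vector $v$ satisfies $|v_y|\ge0.9$ and $|v_x|<0.44$.

**Lemma 3.6.** *Let $D'\subseteq D$ and $C'\subseteq C$ belong to a frame. There are an ordering of $D'\cup C'$, increasing in $x$ within each row, and sets $G_t\subseteq D'$ of size $O(L)$ with the following properties. Here $P_t$ denotes the first $t$ elements of the ordering.*

*(a) If an incidence $(e,z)$ with $e\in D'$ and $z\in C'$ has exactly one end in $P_t$, then $z\in N[G_t]$.*

*(b) For each $e\in D'$, the indices $t$ with $e\in G_t$ form an interval that contains the position of $e$.*

*Proof.* Consider a row of sites and an adjacent row of clients. By reflection, assume that the sites are below. Let $\varphi$ be the concave function that equals $\sqrt{1-s^2}$ on $[-1/2,1/2]$ and is continued by its tangents. Put $f_e(x)=y_e+\varphi(x-x_e)$. Since $y_z-y_e\ge0.9>\varphi(1/2)$, the site $e$ covers $z$ if and only if $y_z\le f_e(x_z)$. By concavity,
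$$x_e\le x_g\quad\Longrightarrow\quad f_g-f_e\text{ is nondecreasing.}\tag{3.2}$$

If the row of sites is nonempty, define the *owner* of $z$ in it as the leftmost site $e$ that maximizes $f_e(x_z)$. By (3.2), the owner never moves left as $z$ moves right. List the sites from left to right, each followed by the clients it owns, also from left to right. This is an ordering of the two rows that is increasing in $x$ on each.

The orderings obtained for all pairs of consecutive rows have a common extension. To build it, add the rows one at a time, inserting the elements of row $i+1$ in their prescribed places relative to row $i$.

For each row of clients, put in $G_t$ the owners, from below and from above, of its last client in $P_t$ and of its first client outside $P_t$, whenever they exist. Also put in $G_t$ the $t$-th element if it is a site.

To prove (a), assume again that $e$ is below $z$. Suppose that $e\in P_t$ and $z\notin P_t$. Let $z_1$ be the first client outside $P_t$ in the row of $z$, and let $g\in G_t$ be its owner in the row of $e$. Since $e$ precedes $z_1$, we have $x_e\le x_g$. Moreover, $f_g(x_{z_1})\ge f_e(x_{z_1})$ and $x_z\ge x_{z_1}$. By (3.2), $f_g(x_z)\ge f_e(x_z)$, so $g$ covers $z$. If instead $z\in P_t$ and $e\notin P_t$, use the last client of that row in $P_t$. The same argument applies with left and right exchanged.

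For (b), suppose that $e$ owns the consecutive clients $z_i,\dots,z_j$ of an adjacent row. This row puts $e$ in $G_t$ exactly when $z_{i-1}\in P_t$ and $z_{j+1}\notin P_t$, where a condition on a nonexistent client is omitted. These indices form an interval containing the position of $e$. The union of such intervals with that position is again an interval. □

We now fix a family of $O(L)$ frames. Choose $O(L)$ unit vectors so that every unit vector is within $1/(1000L)$ of one of them, and none is parallel to a segment joining two input points. Use each as the positive $y$-direction of $2000$ frames, whose $y$-coordinates differ by $0,\frac1{1000},\dots,\frac{1999}{1000}$.

In each frame, apply Lemma 3.6 to all sites of $D$ and all clients that belong to it. Cut the ordering just before every element that is the first of its row to have its $x$-coordinate in a given interval $[j\delta,(j+1)\delta)$. This splits the ordering into $O(L^2/\delta)=O(L^4)$ *blocks*. Within a block, the points of one row have $x$-coordinates within $\delta$ of each other.

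Let $F$ be the union of $F_1$ and the sets $G_t$ at all cuts of all frames. Then $|F|=O(L^8)$. From now on, *live* means $F$-live. By Lemma 3.6(a), a live incidence that belongs to a frame has both ends in one block. We call it a *link* of that block. The links of a block between two given consecutive rows, if there are any, form a *bundle*. Over all frames there are $O(L^6)$ bundles.

Put $\kappa=100\delta$. Two incidences, with vectors $v$ and $v'$, are *near* if

- their sites are within $\kappa$ of each other, or their clients are, and
- $\min\{|v-v'|,|v+v'|\}\le\kappa$.

Near links of a block lie in the same bundle or in two bundles that share a row. Join two bundles of a block if they contain near links, and call the union of a connected set of bundles that is maximal for this relation a *run*. A run thus consists of fewer than $3L$ consecutive bundles. It is *centered* if every end of each of its links is within $1/80$ of the axis of its row.

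**Lemma 3.7.** *The following statements hold.*

*(a) For two links of one bundle, the sites, the clients and the vectors each differ by at most $10\delta$.*

*(b) Every live incidence lies in a centered run of some frame.*

*(c) A live incidence that is near a link of a centered run belongs to the frame of that run.*

*(d) A live incidence that shares an end with a link of a centered run lies in that run.*

*Proof.* (a) Let the links be $(e,z)$ and $(e',z')$, with vectors $v,v'$, and assume that the sites are below the clients. We have $|v_x-v'_x|\le2\delta$, and both lengths lie in $(1-\delta,1]$. Hence $|v_y^2-v_y'^{\,2}|\le4\delta$. As $v_y,v'_y\ge0.9$, this gives $|v_y-v'_y|\le3\delta$, and so $|v-v'|\le5\delta$.

By symmetry, assume that $t=y_{e'}-y_e\ge0$. Note that $t\le0.1$. The point $e''=e+(0,t)$ is within $\delta$ of $e'$, and
$$|z-e''|^2=|v|^2-2tv_y+t^2\le1-t.$$
Lemma 3.5(a) now gives $1-\delta<|z-e'|\le1-t/2+\delta$, so $t<4\delta$. Thus $|e-e'|\le5\delta$ and $|z-z'|\le10\delta$.

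(b) Let $(e,z)$ be live. Choose a frame whose vertical unit vector $u$ is within $1/(1000L)$ of the direction of $z-e$, and in which $e$ is within $1/1000$ of the axis of an even row. Then $(e,z)$ belongs to the frame, so it lies in a run.

Orient the vectors of all links of this run upwards. They differ by at most $10\delta$ within a bundle, and by at most $\kappa$ for near links. Hence all of them are within $1/(1000L)+400L\delta$ of $u$.

Now consider the signed distance from a point to the axis of its row. It changes by at most $1/(1000L)+400L\delta$ along a link. It changes by at most $10\delta$ between ends of one bundle in the same row, and by at most $\kappa$ between the close ends of near links. Starting at $e$, we find that throughout the run its absolute value is at most
$$\frac1{1000}+3L\Big(\frac1{1000L}+510L\delta\Big)<\frac1{80}.$$

(c) Let $a$ and $b$ be the ends of the link, named so that the corresponding end of the given incidence is within $\kappa$ of $a$. Its other end is then within $2\kappa$ of $b$ or of $2a-b$. Each of these two points is within $3/80$ of the axis of a row adjacent to the row of $a$. Since $3/80+2\kappa<1/20$, the incidence belongs to the frame.

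(d) By Lemma 3.5(b), the incidence is near the link, so by (c) it belongs to the frame. It has an end in the block of the run, and therefore it is a link of that block and lies in the run. □

It remains to describe the clients of a run by few half-planes.

**Lemma 3.8.** *Let $\Lambda$ be a bundle of a centered run. There is an intersection of $O(L^2)$ closed half-planes, contained in one odd row, that contains all clients of $\Lambda$ and no client of a live incidence outside the run.*

*Proof.* Let $Z$ be the set of clients of $\Lambda$. Fix a link of $\Lambda$, with vector $v$ and unit direction $p$. Let $B$ be the smallest rectangle containing $Z$ with sides parallel to the coordinate axes of the frame. It lies in one row and has diameter at most $11\delta$. We use the set
$$B\cap\bigcap_{q\in\mathcal U}\Big\{\xi:\ (p-q)\cdot\xi\le\max_{z\in Z}\,(p-q)\cdot z\Big\}.\tag{3.3}$$

Let $(e',z')$ be a live incidence outside the run, with vector $v'$, and suppose that $z'\in B$. The ordering of a row is by $x$, so $z'$ lies in the block of the run. If $(e',z')$ were near the fixed link, Lemma 3.7(c) would make it a link of this block, and hence of the run. Therefore $|v\pm v'|>\kappa$ for both signs. Choose $q\in\mathcal U$ with $|v'-q|\le2\delta$. Then $|p\pm q|\ge97\delta$.

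Take any $(e,z)\in\Lambda$, and put $h=z'-z$. By Lemma 3.7(d), $e$ does not cover $z'$ and $e'$ does not cover $z$. Hence $h\neq0$, and
$$(z-e)\cdot h>-|h|^2/2,\qquad -v'\cdot h>-|h|^2/2.$$
Since $|h|\le11\delta$ and $|(z-e)-p|\le11\delta$, both $p\cdot h$ and $-q\cdot h$ exceed $-17\delta|h|$. Lemma 3.4, applied to $p$ and $-q$ with $m=40\delta$, now forces $(p-q)\cdot h>0$. This holds for every $z\in Z$, so $z'$ lies outside the set (3.3). □

We can now assemble the sweep.

*Proof of Lemma 3.1.* List the centered runs of all frames as $\rho_1,\dots,\rho_r$. Let $\Pi_j$ be the set of clients in the polygons that Lemma 3.8 gives for the bundles of $\rho_j$. Put
$$C_j=\Pi_j-(\Pi_1\cup\dots\cup\Pi_{j-1}),$$
and let $D_j$ be the set of sites that occur in $\rho_j$ and in no earlier run.

Let $(e,z)$ be live. By Lemmas 3.7(d) and 3.8, the following are equivalent: $(e,z)\in\rho_j$; the site $e$ occurs in $\rho_j$; and $z\in\Pi_j$. Together with Lemma 3.7(b), this shows that
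$$\text{every live incidence has its site in }D_j\text{ and its client in }C_j\text{, for one and the same }j.\tag{3.4}$$
A private client of a site in $D-F$ gives a live incidence. Hence the sets $D_j$ partition $D-F$.

The sets $D_j$ and $C_j$ belong to the frame of $\rho_j$. Apply Lemma 3.6 to them, obtaining prefixes $P^j_t$ and sets $G^j_t$. The sweep starts with $(\emptyset,\emptyset)$ and $(\emptyset,F)$. It continues, for $j=1,\dots,r$ and $t=1,\dots,|D_j|+|C_j|$, with
$$\big(\Pi_1\cup\dots\cup\Pi_{j-1}\cup(C_j\cap P^j_t),\ \ F\cup G^j_t\big),\tag{3.5}$$
and it ends with $(C,F)$ and $(C,\emptyset)$.

Condition (S1) follows from Lemma 3.6(b). Conditions (S2) and (S3) are immediate for the first two and last two pairs. At a pair (3.5), only live incidences need to be checked, because $F$ covers all other clients of $N[D]$. For a site in $D_i$ with $i\ne j$, the conditions follow from (3.4). A site of $D_j$ whose interval has ended lies in $P^j_t$, and one whose interval has not begun lies outside $P^j_t$. For these sites the conditions follow from (3.4) and Lemma 3.6(a).

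The sets of sites in the sweep have size $O(L^8)$. Each polygon lies in one row, and each row is ordered by $x$. So the set of clients in (3.5) is described by the polygons of $\rho_1,\dots,\rho_{j-1}$, together with those of $\rho_j$, each of the latter cut by one more half-plane. There are $O(L^6)$ polygons, each given by $O(L^2)$ half-planes. The width is therefore $O(L^8)$. □

**Remark 3.9.** Some natural strengthenings of Theorem 3.3 fail, under standard assumptions, already for covering problems.

- The square cannot be replaced by a strip, since unit disk cover is NP-hard in a strip of any fixed positive height [7].
- The plane cannot be replaced by $\mathbb R^3$, where covering by unit balls with a common point is APX-hard [5].
- The exponent must grow with $L$. By the shifting technique [9], a running time of the form $f(L)\,n^{O(1)}$ would give an efficient approximation scheme for domination in unit disk graphs, which contradicts the exponential time hypothesis [12].

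## 4. An approximation scheme for the MWIS and WUDS problems

We now drop the bound on the diameter and combine Theorem 3.3 with the shifting technique of Hochbaum and Maass [9]. For the WUDS problem, the partial solutions must be completed to a dominating set without losing their private vertices.

**Theorem 4.1.** *Given a weighted unit disk graph $G$ with a representation, and $0<\varepsilon<1$, one can find in time $n^{O(\varepsilon^{-8})}$ an irredundant set of weight at least $(1-\varepsilon)\mathrm{IR}_w(G)$ and a minimal dominating set of weight at least $(1-\varepsilon)\Gamma_w(G)$.*

*Proof.* Let $D^*$ be an optimal solution of the problem under consideration, and let $k=\lceil16/\varepsilon\rceil$. For each $s\in\{0,\dots,k-1\}$, partition the plane into half-open squares of side $k$ with corners in $(s,s)+k\mathbb Z^2$. For such a square $K$, let $K_i$ be the half-open square obtained by removing a margin of width $i$.

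For each $K$ that meets $V$, consider the instance with sites $V\cap K_1$ and clients $V\cap K$. Sites in $K_4$ keep their weights, and the others receive weight $0$. For the WUDS problem, require in addition that the clients in $K_2$ be covered. By Lemma 2.1 and Theorem 3.3, an optimal irredundant set $D_K$ can be found in time $n^{O(k^8)}$. The set $D^*\cap K_1$ is feasible for this instance, so
$$w(D_K\cap K_4)\ge w(D^*\cap K_4).$$

Let $D_0=\bigcup_K(D_K\cap K_4)$. Each $d\in D_K\cap K_4$ has a private client $p_d\in K_3$ in $D_K$, and $N[p_d]\subseteq K_2$. In particular, no site chosen in another square dominates $p_d$. So $D_0$ is irredundant, and it is our candidate for the MWIS problem.

For the WUDS problem, add to $\bigcup_K D_K$ all vertices that it does not dominate, and then take a minimal dominating subset of the result. The added vertices lie outside all the squares $K_2$. Hence each $d\in D_0$ is still the only vertex dominating $p_d$, and the minimal dominating set contains $D_0$.

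Each vertex lies outside all the squares $K_4$ for at most $16$ of the $k$ values of $s$. For some $s$, therefore,
$$w(D_0)\ge(1-16/k)\,w(D^*)\ge(1-\varepsilon)\,w(D^*).$$
We return the best of the $k$ candidates. □

We close with some questions for further work. Stable sets in a unit disk graph of diameter $L$ have $O(L^2)$ vertices, so the weighted independence and independent domination numbers can be found there by enumeration. With Theorem 3.3, five of the six parameters of the weighted domination chain are thus computable in polynomial time for fixed $L$. We do not know whether this also holds for the sixth, the weighted lower irredundance number.

We have made no attempt to optimize the exponent $O(L^8)$, and its true order is open. It would also be interesting to know whether the representation can be dispensed with, and whether Theorem 4.1 extends to disks of arbitrary radii.
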